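\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{Remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mx}[1]{\|#1\|_{\infty}}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|_{\infty}}
\newcommand{\kS}[1]{\kappa_{\Sigma_0^{#1}}}
\newcommand{\kG}[1]{\kappa_{\Gamma_0^{#1}}}

\title{A short proof of convergence and support recovery\\ for the group graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the supremum norm bound and support recovery theorem of Bhowal, Paul, Basak and Das for the group graphical lasso. The objective is minimized over a small compact set, and its optimality condition is tested against one Newton step. No fixed point theorem, matrix series or separate existence argument is needed. The theorem is false as originally printed, because the between-group condition and the sample size condition are weaker than those used in its proof. We correct both and show by Gaussian examples that neither correction can be omitted. The corrected theorem is proved in full, with the original tuning and probability and with a smaller error bound. Asymptotic normality of the debiased estimator follows.
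\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the missing edges are the zeros of the precision matrix. When several populations have the same graph, their precision matrices can be estimated together by the group graphical lasso of \citet{danaher}. \citet{bhowal} base their theory of inference for this estimator on their Theorem 2.1. It says that, under irrepresentability conditions, the estimator selects no false edge and its entrywise error is of the order of the penalty.

Their proof follows the single population analysis of \citet{ravikumar}, which uses the primal-dual witness method of \citet{wainwright}. One proves by coercivity that the problem restricted to the true graph has a solution, bounds a Taylor remainder by a matrix series, locates the solution by Brouwer's fixed point theorem, and checks dual feasibility. \citet{honorio} adapted that analysis to pure group penalties. \citet{graczyk} extended it to polyhedral penalties and sharpened its thresholds, again with a fixed point argument. They also noticed that a factor is missing from the threshold stated by \citet{ravikumar}. Fixed points can be avoided by localizing in a Frobenius ball, as in \citet{rothman}, but the resulting bounds involve the total number of edges in place of the maximum degree.

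In this paper we localize in the supremum norm by convexity alone. Suppose $x$ minimizes a convex function over a convex set, so that some subgradient $g$ satisfies $\langle g,y-x\rangle\ge0$ for all $y$ in the set. If the set contains $y=x-\Gamma^{-1}g$ for a positive definite $\Gamma$, then $g^{T}\Gamma^{-1}g\le0$, and hence $g=0$. This observation replaces both the coercivity argument and Brouwer's theorem, and the error bound holds by the choice of the set. We do not know of an earlier use of it for this problem. The other ingredients are not new. The witness strategy is that of the papers above, measuring the error through its image under the Hessian appears in \citet{graczyk}, and the division of the dual variable between the two penalties is due to \citet{bhowal}.

Theorem 2.1 of \citet{bhowal} cannot be proved exactly as printed, since its support claim is false. Absolute values are missing from its between-group condition, and its sample size condition is too weak. We prove it with the corrections that its own proof requires, which are listed in Remark \ref{rem:compare}. Hypotheses of the corrected form already appear in \citet{honorio}.

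The notation and assumptions are fixed in the next two subsections. Section \ref{sec:main} contains the theorem and its entire proof. Section \ref{sec:debias} deduces the limit law of the debiased estimator, and Section \ref{sec:examples} shows that the corrections are necessary.

\subsection{Notations}

For a matrix $A$, let $\mx{A}=\max_{i,j}|A_{ij}|$ and $\op{A}=\max_i\sum_j|A_{ij}|$, so that $\mx{AB}\le\op{A}\mx{B}$. We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $E(A)=\{(i,j):i\ne j,\ A_{ij}\neq0\}$. For a set $S$ of index pairs, $A_S$ is the vector of entries of $A$ indexed by $S$. For a tuple $\Omega=(\Omega^1,\dots,\Omega^K)$ of matrices and a pair $e=(i,j)$, we put $\Omega_e=(\Omega^1_e,\dots,\Omega^K_e)\in\mathbb R^K$.

\subsection{Model setup}

For $k=1,\dots,K$, we observe $n_k$ independent copies of a centered vector $x^k\in\mathbb R^p$, $p\ge2$, with covariance $\Sigma_0^k\succ0$ and precision matrix $\Omega_0^k=(\Sigma_0^k)^{-1}$. Let $\hat\Sigma^k$ be the sample average of $x^k(x^k)^T$, and let $W^k=\hat\Sigma^k-\Sigma_0^k$. The matrices $\Omega_0^k$ have a common edge set, of maximum degree $d\ge1$. Let $S$ consist of these edges and the diagonal pairs. (The diagonal must also be counted in $S$ in \citet{bhowal}, whose positive definite witness vanishes on $S^c$.)

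\begin{definition}[Tail condition]\label{def:tail}
The tail condition holds if there are $t_0>0$ and a positive function $f$, nondecreasing in each argument, such that
\[
\mathbb P(|W^k_{ij}|>t)\le 1/f(n_k,t)\qquad\text{for all } i,j,k \text{ and } 0<t\le t_0 .
\]
The inverse functions are $n_f(t,u)=\max\{n:f(n,t)\le u\}$ and $\delta_f(n,u)=\max\{t:f(n,t)\le u\}$.
\end{definition}

Here $t_0$ is $\min_k 1/v_{k0}$ in the notation of \citet{bhowal}. For $\lambda>0$ and $\rho\ge0$, the group graphical lasso $\hat\Omega$ minimizes the strictly convex function
\begin{equation}\label{eq:F}
F(\Omega)=\sum_{k=1}^K\big(\langle\hat\Sigma^k,\Omega^k\rangle-\log\det\Omega^k\big)+P(\Omega),
\qquad
P(\Omega)=\sum_{i\ne j}\big(\lambda\|\Omega_{ij}\|_1+\rho\|\Omega_{ij}\|_2\big),
\end{equation}
over tuples of symmetric positive definite matrices. Put $\tau=\lambda+\rho$. The subgradients of $P$ at $\Omega$ are the symmetric tuples $U$ with zero diagonal and
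\[
U_{ij}\in\lambda\,\partial\|\cdot\|_1(\Omega_{ij})+\rho\,\partial\|\cdot\|_2(\Omega_{ij})\qquad(i\neq j).
\]
In particular $\mx{U^k}\le\tau$. We use the usual first order condition \citep[Theorems 23.8 and 27.4]{rockafellar}. A point $\Omega$ of a convex set $\mathcal C$ of positive definite tuples minimizes $F$ over $\mathcal C$ if and only if some $U\in\partial P(\Omega)$ satisfies
\begin{equation}\label{eq:opt}
\sum_{k}\big\langle\hat\Sigma^k-(\Omega^k)^{-1}+U^k,\ \Theta^k-\Omega^k\big\rangle\ge0\qquad\text{for all }\Theta\in\mathcal C .
\end{equation}

Let $\Gamma_0^k=\Sigma_0^k\otimes\Sigma_0^k$, which is positive definite, and define
\[
\kS{k}=\op{\Sigma_0^k},\qquad
\kG{k}=\op{(\Gamma^k_{0SS})^{-1}},\qquad
A_e^k=\Gamma^k_{0eS}(\Gamma^k_{0SS})^{-1}\quad(e\in S^c).
\]
If a matrix $\Delta$ vanishes on $S^c$ and $H=\Sigma_0^k\Delta\Sigma_0^k$, these definitions give
\begin{equation}\label{eq:lin}
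\Delta_S=(\Gamma^k_{0SS})^{-1}H_S,\qquad H_e=A^k_eH_S\quad(e\in S^c).
\end{equation}

\begin{assumption}[Irrepresentability]\label{as:1}
For some $\alpha\in(0,1]$, we have $\|A^k_e\|_1\le1-\alpha$ for all $k$ and all $e\in S^c$.
\end{assumption}

\begin{assumption}[Between-group irrepresentability]\label{as:2}
For some $\psi\in(0,1)$ and all $e\in S^c$,
\begin{equation}\label{eq:between}
\Big(\sum_{k=1}^K\|A^k_e\|_1^2\Big)^{1/2}\le\frac{\frac{\rho}{(\lambda+\rho)(1-\psi)}-\frac{\alpha\sqrt K}{4}}{1+\alpha/4}.
\end{equation}
\end{assumption}

\section{Convergence and support of the estimated precision matrices}\label{sec:main}

Write
\[
m=1+\frac8\alpha,\qquad
\delta_*=\frac{1}{(d+1)(m+1)(m+2)\max_k\kS{k}\kG{k}} .
\]

\begin{theorem}\label{thm:main}
Suppose that the tail condition and Assumptions \ref{as:1} and \ref{as:2} hold. Let $\gamma>2$ and $\delta=\max_k\delta_f(n_k,p^\gamma)$, and suppose that
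\begin{equation}\label{eq:tuning}
\lambda+\rho=\frac{8\delta}{\alpha},\qquad \rho\le\frac{\lambda(2-2\psi+\alpha\psi)}{\psi(2-\alpha)},
\end{equation}
and that
\begin{equation}\label{eq:n}
n_k>n_f\big(\min\{\delta_*,t_0\},p^\gamma\big)\qquad(k=1,\dots,K).
\end{equation}
Then, with probability greater than $1-K/p^{\gamma-2}$, the function $F$ has a unique minimizer $\hat\Omega$, and for every $k$:
\begin{enumerate}
\item $\mx{\hat\Omega^k-\Omega_0^k}\le\kG{k}(2+8/\alpha)\delta\le2\kG{k}(1+8/\alpha)\delta$.
\item $E(\hat\Omega^k)\subset E(\Omega_0^k)$, and $E(\hat\Omega^k)$ contains every edge with $|\Omega^k_{0ij}|>\kG{k}(2+8/\alpha)\delta$. These edges are estimated with the correct sign.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:n}, $\delta<\min\{\delta_*,t_0\}$. For $t>\delta$ we have $f(n_k,t)>p^\gamma$, and letting $t\downarrow\delta$ gives $\mathbb P(|W^k_{ij}|>\delta)\le p^{-\gamma}$. There are fewer than $Kp^2$ entries with $i\le j$, so the event
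\[
\mathcal A=\{\mx{W^k}\le\delta\text{ for all }k\}
\]
has probability greater than $1-K/p^{\gamma-2}$. We work on $\mathcal A$. Put $r=\tau+2\delta=(m+1)\delta$ and
\[
\mathcal B^k=\big\{\Delta=\Delta^T:\ \Delta_{S^c}=0,\ \ \mx{\Gamma^k_{0SS}\Delta_S}\le r\big\}.
\]
This set is compact and convex, and its elements satisfy $\mx{\Delta}\le\kG{k}r$. All the conclusions therefore follow once we find a global minimizer of $F$ in $\mathcal C=\prod_k(\Omega_0^k+\mathcal B^k)$, uniqueness being a consequence of strict convexity.

\medskip\noindent
\emph{Step 1: the gradient is nearly linear on $\mathcal C$.}
Fix $k$ and omit it from the notation. Let $\Delta\in\mathcal B$ and $H=\Sigma_0\Delta\Sigma_0$. By \eqref{eq:lin} and Assumption \ref{as:1}, $\mx{H}\le r$. Each row of $\Delta$ has at most $d+1$ nonzero entries and $\delta\le\delta_*$, so
\begin{equation}\label{eq:small}
\op{\Sigma_0\Delta}\le\kS{}(d+1)\kG{}\,r\le\frac1{m+2}.
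\end{equation}
The eigenvalues of $\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$, which are those of $\Sigma_0\Delta$, thus lie in $(-1,1)$. Hence $\Omega_0+\Delta\succ0$.

Let $R=(\Omega_0+\Delta)^{-1}-\Sigma_0+H$. Multiplying on the left by $I+\Sigma_0\Delta=\Sigma_0(\Omega_0+\Delta)$ gives $R=\Sigma_0\Delta(H-R)$. By \eqref{eq:small}, $(m+2)\mx{R}\le r+\mx{R}$, that is, $\mx{R}\le\delta$. So the gradient $G=\hat\Sigma-(\Omega_0+\Delta)^{-1}$ satisfies
\begin{equation}\label{eq:grad}
\mx{G-H}=\mx{W-R}\le2\delta .
\end{equation}

\medskip\noindent
\emph{Step 2: stationarity on $S$.}
Let $\tilde\Omega=\Omega_0+\Delta$ minimize the continuous function $F$ over the compact set $\mathcal C$. Let $G^k$ and $H^k$ be the matrices of Step 1 for $\Delta^k$, and let $U$ be the subgradient in \eqref{eq:opt}. Put $g^k=(G^k+U^k)_S$, and define the Newton step $D^k$ by
\[
D^k_S=\Delta^k_S-(\Gamma^k_{0SS})^{-1}g^k,\qquad D^k_{S^c}=0 .
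\]
The matrix $D^k$ is symmetric, because $\Gamma^k_{0SS}$ commutes with the exchange $(i,j)\mapsto(j,i)$. By \eqref{eq:grad},
\[
\mx{\Gamma^k_{0SS}D^k_S}=\mx{(H^k-G^k-U^k)_S}\le2\delta+\tau=r .
\]
So $D^k\in\mathcal B^k$, and we may take $\Theta=\Omega_0+D$ in \eqref{eq:opt}. This gives $\sum_k(g^k)^T(\Gamma^k_{0SS})^{-1}g^k\le0$. Hence every $g^k$ is zero, which means that $-G_e=U_e$ for all $e\in S$.

\medskip\noindent
\emph{Step 3: stationarity on $S^c$.}
Let $e\in S^c$. By \eqref{eq:lin} and \eqref{eq:grad},
\[
|G^k_e|\le r\|A^k_e\|_1+2\delta=\tau\Big[\Big(1+\frac\alpha4\Big)\|A^k_e\|_1+\frac\alpha4\Big].
\]
Assumption \ref{as:1} now gives $\psi\mx{G_e}\le\psi(1-\alpha/2)\tau\le\lambda$, where the last inequality is a rearrangement of the bound on $\rho$ in \eqref{eq:tuning}. Assumption \ref{as:2} and the triangle inequality give $(1-\psi)\|G_e\|_2\le\rho$. Therefore $-G_e=-\psi G_e-(1-\psi)G_e$ is a subgradient of $\lambda\|\cdot\|_1+\rho\|\cdot\|_2$ at $\tilde\Omega_e=0$.

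Together with Step 2, this shows that $-G\in\partial P(\tilde\Omega)$. So $\tilde\Omega$ is a global minimizer of $F$.
\end{proof}

\begin{Remark}[Comparison with the printed statement]\label{rem:compare}
Theorem 2.1 of \citet{bhowal} has the same tuning and probability, with the larger constant $2\kG{k}(1+8/\alpha)$ in both conclusions. Two of its hypotheses have been corrected.

(a) Their condition (10) is \eqref{eq:between}, with strict inequality and with the signed sum $A_e^k\mathbf 1$ in place of $\|A^k_e\|_1$. The derivation of their (38) bounds $|A^k_ez|$ by $|A^k_e\mathbf 1|\mx{z}$. This bound holds for general $z$ only after the entries of $A^k_e$ are replaced by their absolute values, which gives Assumption \ref{as:2}.

(b) Their condition (12) is $n_k>n_f(\min\{\beta_k,t_0\},p^\gamma)$, where
\[
\beta_k=\Big(6dm\,\kG{k}\max_l\max\big\{\kS{l},\ \kS{l}^3\kG{l}\big\}\Big)^{-1}.
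\]
Their proof needs $\mx{R^k}\le\delta$ for every $k$, whereas their (42) and (48) give $\mx{R^k}\le6dm^2\kS{k}^3\kG{k}^2\delta^2$. The step becomes valid when $\beta_k$ is replaced by $\min_l\beta_l/m$. Our condition \eqref{eq:n} is weaker than this corrected one. Indeed, $d\ge1$ and $m\ge9$ give $(d+1)(m+1)(m+2)\le3dm^2$, so that $\delta_*\ge2\min_l\beta_l/m$.
\end{Remark}

\section{Consequences for the debiased estimates}\label{sec:debias}

The debiased estimator is $\hat\Omega^k_d=2\hat\Omega^k-\hat\Omega^k\hat\Sigma^k\hat\Omega^k$. Its limit law follows from Theorem \ref{thm:main} along the lines of \citet{jankova} and \citet[Section 3]{bhowal}. Let $\omega_i^k$ be the $i$th column of $\Omega_0^k$, and let $(\sigma^k_{ij})^2$ be the variance of $(\omega_i^k)^Tx^k\,(\omega^k_j)^Tx^k$. For Gaussian data it equals $\Omega^k_{0ii}\Omega^k_{0jj}+(\Omega^k_{0ij})^2$.

\begin{corollary}
Consider a sequence of models satisfying the hypotheses of Theorem \ref{thm:main}, with $K$ and $\gamma$ fixed, $p\to\infty$, $n_k\asymp n$ and $\delta=O(\sqrt{\log p/n})$. Suppose that the eigenvalues of $\Omega_0^k$ lie in $[L,1/L]$ for a fixed $L>0$, that $1/\sigma^k_{ij}=O(1)$, and that one of the following holds:
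\begin{enumerate}
\item the coordinates of $x^k$ are uniformly sub-Gaussian, and $\alpha^{-2}\kG{k}d^{3/2}\log p=o(\sqrt n)$;
\item the variables $u^Tx^k$, $\|u\|_2\le1$, are uniformly sub-Gaussian, and $\alpha^{-2}\kS{k}\kG{k}^2d\log p=o(\sqrt n)$.
\end{enumerate}
Then $\sqrt{n_k}\,(\hat\Omega^k_{d,ij}-\Omega^k_{0ij})/\sigma^k_{ij}$ converges in distribution to $N(0,1)$.
\end{corollary}

\begin{proof}
Omit the superscript $k$ and work on $\mathcal A$, where $\Delta=\hat\Omega-\Omega_0\in\mathcal B$. Expanding the product gives
\[
\hat\Omega_d-\Omega_0=-\Omega_0W\Omega_0-\mathrm{rem},\qquad
\mathrm{rem}=\Delta\Sigma_0\Delta+\Delta W\Omega_0+\Omega_0W\Delta+\Delta W\Delta .
\]
With $s=(d+1)\kG{}r\ge\op{\Delta}$, we obtain
\[
\mx{\mathrm{rem}}\le s\big(\mx{\Sigma_0\Delta}+2\mx{W\Omega_0}+s\delta\big).
\]
The eigenvalue bounds give $\kS{}\ge L$, $\kG{}\ge L^2$ and $\op{\Omega_0}\le\sqrt{d+1}/L$. Also $s\le1/L$ by \eqref{eq:small}. In case 1, the identity $\Sigma_0\Delta=H\Omega_0$ shows that the bracket is $O(r\sqrt d)$. In case 2, we use $\mx{\Sigma_0\Delta}\le\kS{}\kG{}r$ and $\mx{W\Omega_0}=O_p(\sqrt{\log p/n})$, the latter by Bernstein's inequality and a union bound. Since $r=O(\alpha^{-1}\sqrt{\log p/n})$, in both cases $\mx{\mathrm{rem}}=o_p(n^{-1/2})$.

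The entry $(\Omega_0W\Omega_0)_{ij}$ is an average of $n_k$ independent copies of $\xi=(\omega_i^Tx)(\omega_j^Tx)-\Omega_{0ij}$. This variable is centered, and its sub-exponential norm is $O(\op{\Omega_0}^2)=O(d)$. So, for some $c>0$ and every $\varepsilon>0$,
\[
\mathbb E\big[\xi^2\,1\{|\xi|>\varepsilon\sqrt n\}\big]=O\big(d^2e^{-c\varepsilon\sqrt n/d}\big).
\]
This tends to zero because $d\le p$ and $d\log p=o(\sqrt n)$. Lindeberg's theorem completes the proof.
\end{proof}

\section{Failure of support recovery without the corrections}\label{sec:examples}

Both examples are Gaussian, with three blocks of coordinates of equal size. We denote blocks by bracketed indices. For scalars $a,b$ and positive definite $B_1,B_3,C$, let
\[
\Omega_0=\begin{pmatrix}B_1&-aB_1&0\\-aB_1&C+a^2B_1+b^2B_3&-bB_3\\0&-bB_3&B_3\end{pmatrix}.
\]
Under this law $x_{[2]}$, $x_{[1]}-ax_{[2]}$ and $x_{[3]}-bx_{[2]}$ are independent, with precision matrices $C$, $B_1$ and $B_3$. The blocks $[22]$, $[12]$, $[23]$ and $[13]$ of $\Sigma_0$ are therefore $C^{-1}$, $aC^{-1}$, $bC^{-1}$ and $abC^{-1}$. In the examples, $S^c$ consists of the two corner blocks.

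Let $V=\Sigma_0+Y$, with $Y$ small and not necessarily symmetric, and suppose that $(V^{-1})_{[13]}=0$. The Schur complement of $V_{[22]}$ is then block triangular, so $V_{[13]}=V_{[12]}V_{[22]}^{-1}V_{[23]}$. Equivalently,
\begin{equation}\label{eq:schur}
Y_{[13]}=bY_{[12]}+aY_{[23]}-abY_{[22]}+(Y_{[12]}-aY_{[22]})(C^{-1}+Y_{[22]})^{-1}(Y_{[23]}-bY_{[22]}).
\end{equation}
Take $V=(\Omega_0-t\Delta)^{-1}$ with $\Delta_{S^c}=0$, differentiate at $t=0$, and compare with \eqref{eq:lin}. The nonzero entries of each $A_e$ are seen to be $b$, $a$ and $-ab$. Thus
\begin{equation}\label{eq:rows}
\|A_e\|_1=|a|+|b|+|ab|,\qquad A_e\mathbf 1=a+b-ab .
\end{equation}

Gaussian samples satisfy the tail condition with $f(n,t)=e^{cnt^2}/4$, where $c$ and $t_0$ depend only on the largest variance in each population \citep[Lemma 1]{ravikumar}. We fix $\gamma=4$, so that $1-K/p^{\gamma-2}>1/2$ in both examples. To contradict the printed theorem, it then suffices to show that a false edge is selected everywhere on $\mathcal A$. On this event, the stationarity equation for $\hat\Omega$ reads
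\begin{equation}\label{eq:kkt}
(\hat\Omega^k)^{-1}=\Sigma_0^k+Y^k,\qquad Y^k=U^k+W^k,\qquad U\in\partial P(\hat\Omega),\qquad \mx{W^k}\le\alpha\tau/8 .
\end{equation}
In particular, $\hat\Omega^k-\Omega_0^k\to0$ as $\tau\to0$. If no false edge is selected, each $Y^k$ satisfies \eqref{eq:schur}. All error terms below are uniform on $\mathcal A$.

\begin{example}[The absolute values are needed]
Let $K=2$, $p=3$ and $C=1$. Take $(a,b,B_1,B_3)=(\frac57,-\frac17,1,25)$ in the first population and $(-\frac17,\frac57,25,1)$ in the second. By \eqref{eq:rows},
\[
\|A^k_e\|_1=\frac{47}{49},\qquad \Big(\sum_k(A^k_e\mathbf 1)^2\Big)^{1/2}=\frac{33\sqrt2}{49}<1 .
\]
Set $\tau=8\delta/\alpha$ and $\alpha=\psi=\lambda/\tau=\varepsilon$. The right side of \eqref{eq:between} tends to $1$ as $\varepsilon\to0$. So, for small fixed $\varepsilon$, Assumption \ref{as:1}, the tuning \eqref{eq:tuning} and the signed version of Assumption \ref{as:2} all hold. Let $n_1=n_2\to\infty$, so that $\tau\to0$ and every version of the sample size condition is eventually met.

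The vectors $\Omega_{0,12}$ and $\Omega_{0,23}$ in $\mathbb R^2$ are positive multiples of $(-1,5)$ and $(5,-1)$. Hence, up to errors $O(\varepsilon)+o(1)$, \eqref{eq:kkt} gives
\[
Y_{12}/\tau=(-1,5)/\sqrt{26},\qquad Y_{23}/\tau=(5,-1)/\sqrt{26},\qquad Y_{22}/\tau=0 .
\]
If no false edge is selected, \eqref{eq:schur} yields $U_{13}/\tau=(\sqrt{26}/7)(1,1)$ with errors of the same order. This vector has length $\sqrt{52}/7>1$. But every subgradient satisfies $\|U_{13}\|_2\le\sqrt2\lambda+\rho\le(1+\varepsilon)\tau$. This is a contradiction for small $\varepsilon$ and all large sample sizes.
\end{example}

\begin{example}[The additional factor $m$ is needed]\label{ex:2}
Let $K=1$, $p=6$, $h=\sqrt{2-\alpha}$ and
\[
a=b=h-1,\qquad B_1=B_3=\begin{pmatrix}200&100\\100&200\end{pmatrix},\qquad C=\begin{pmatrix}20&-19\\-19&20\end{pmatrix}.
\]
Then $\|A_e\|_1=2a+a^2=1-\alpha$. With $\tau=8\delta/\alpha$, $\rho=\alpha\tau/2$ and $\psi=1-\alpha/8$, Assumptions \ref{as:1} and \ref{as:2} and the tuning \eqref{eq:tuning} hold. Let $\alpha\to0$, and choose $n=n_1$ so that $n\alpha^2\to\infty$ and $n\alpha^4\to0$. The matrix $\Omega_0$ converges to a positive definite matrix with the same support. Hence $\beta_1\asymp\alpha$, and the printed sample size condition is eventually met. Moreover $\tau\asymp1/(\alpha\sqrt n)$, so $\tau\to0$ and $\alpha=o(\tau)$.

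In the limit, the blocks $[12]$ and $[23]$ of $\Omega_0$ have negative entries, and the off-diagonal entry $200a^2-19$ of the block $[22]$ is positive. Eventually $\hat\Omega$ has these signs too. With $J$ the $2\times2$ matrix of ones, \eqref{eq:kkt} gives
\[
Y_{[12]}=-\tau J+O(\alpha\tau),\qquad Y_{[23]}=-\tau J+O(\alpha\tau),\qquad Y_{[22]}=\tau(J-I)+O(\alpha\tau).
\]
If no false edge is selected, \eqref{eq:schur} shows that the off-diagonal entries of $Y_{[13]}$ equal
\[
-(2a+a^2)\tau+\tau^2\,(1,h)\,C\,(h,1)^T+O(\alpha\tau+\tau^3)=-\tau-(57-40\sqrt2)\tau^2+o(\tau^2).
\]
Since $57>40\sqrt2$, this contradicts $\mx{Y}\le\tau+\alpha\tau/8=\tau+o(\tau^2)$.
\end{example}

\begin{Remark}
In Example \ref{ex:2}, condition \eqref{eq:n} asks for $n$ of order $\alpha^{-4}$, so its power of $\alpha$ is sharp for the tuning \eqref{eq:tuning}. For $K=1$ the estimator is the ordinary graphical lasso. The gap noticed by \citet{graczyk} therefore cannot be closed without changing the statement.
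\end{Remark}

\begin{Remark}
It is also not enough to replace each $\beta_k$ by $\beta_k/m$ separately. Add to Example \ref{ex:2} a second population with covariance $\Sigma_0^1/\alpha$. Both assumptions still hold, and $\beta_2/m\asymp\alpha$. Choose $n_2$ so that $\delta_f(n_2,p^\gamma)\asymp\alpha^{3/2}$, and take $n_1\ge n_2$ as large as required. Then $\tau\asymp\alpha^{1/2}$, and the same computation produces a false edge in the first population.
\end{Remark}

\section{Conclusion}

The error bound and support recovery for the group graphical lasso follow from one matrix identity and one use of the first order condition on a compact set. The argument proves every conclusion of Theorem 2.1 of \citet{bhowal} under the hypotheses that its original proof requires, and it needs fewer samples than that proof. Without the corrections, the support claim fails even for Gaussian data. We have not determined whether the error bound alone remains true under the printed hypotheses.

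\end{document}
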